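\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fmm}[1]{\bar{\mathcal{#1}}}
\newcommand{\fm}[1]{\bar{#1}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Convergence to Equilibrium States\\
for Fluid Models of Many-server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The steady state of a many-server queue with abandonment is commonly approximated by an equilibrium state of its fluid model. Long and Zhang stated in 2013 that the fluid model converges to equilibrium from every valid initial state with finite remaining service times, provided that the service time distribution is continuous with finite mean and the patience time distribution is Lipschitz continuous. Under the same assumptions, we give a short proof that the solution approaches the set of equilibrium states, and hence converges whenever the equilibrium is unique. When there are several equilibria, the solution converges to one of them if service times have a finite second moment, and an example shows that it may fail to do so otherwise. The method rests on one estimate: the amount of fluid in service has total variation at most $1+\rho$ over all time, where $\rho$ is the traffic intensity.
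\end{abstract}

\section{Introduction}

This paper concerns the long-run behavior of the fluid model of a many-server queue with general service and patience time distributions. \citet{Whitt2006} proposed such a model and identified its equilibrium state. When both distributions are exponential, the model is a scalar differential equation, and convergence to equilibrium was shown by \citet{Whitt2004}. In general the state is a pair of measures. One may record elapsed times, as in \citet{KaspiRamanan2011} and \citet{KangRamanan2010}, or remaining times, as in \citet{Zhang2013}. We use remaining times.

For this model, Theorem~1 of \citet{LongZhang2013} asserts convergence to equilibrium under very weak assumptions. (We refer throughout to their preprint.) Their argument treats the underloaded, critically loaded and overloaded regimes in turn. It uses a time-shift lemma, a growth bound for the queue and a comparison of models with different arrival rates. In the last two regimes it determines the time average of the abandonment rate. The passage from that average to a pointwise limit, made at their equation (5.10) and again in the overloaded case, is not justified there.

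Later work has placed conditions on the service time distribution. In the elapsed-time model with a unique invariant state, \citet{AKKR2023} prove convergence away from critical load when the service hazard rate is non-increasing, or is bounded away from zero and infinity. They use recursive renewal estimates for the first class and a relative entropy functional for the second. They single out the oscillations of the amount of fluid in service as a main difficulty, and ask whether a unified proof exists. More recently, \citet{Kang2026} has treated traffic intensities of at least one, for a broad class of service time distributions, through nonlinear Volterra equations. We have seen only the abstract and opening of that paper, and so do not compare hypotheses with it.

Our proof bounds those oscillations directly. In every regime, the amount of fluid in service has total variation at most $1+\rho$ on $[0,\infty)$, so it has a limit. The key renewal theorem then gives the limit of the server pool, and the queue is left with a scalar differential equation. The key renewal theorem is the only result from the literature that the proof of Theorem~\ref{thm:main} uses.

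Several ingredients are known. The balance equations of Section~\ref{sec:prelim} and the renewal representation of the flow into service are in \citet{Zhang2013} and \citet{LongZhang2013}, and renewal arguments for this flow also appear in \citet{KaspiRamanan2011}. It is standard that fluid enters service at the arrival rate when servers are idle and at the departure rate when there is a queue; see equation (2.20) in the preprint of \citet{AKKR2023}. Taking absolute values in a renewal equation is the familiar $L^1$ contraction argument for age-structured models \citep[Chapter~3]{Perthame2007}. What we have not seen elsewhere is the combination of these last two facts into the bound of Proposition~\ref{prop:variation}.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:result} states the theorem. Section~\ref{sec:prelim} derives two balance equations, Section~\ref{sec:proof} gives the proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:aux} puts the key renewal theorem in the form we need. Appendix~\ref{sec:multiple}, which the proof does not use, deals with multiple equilibria.

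\section{Fluid Models of Many-server Queues}
\label{sec:model}

Write $\R_+=[0,\infty)$ and $C_x=(x,\infty)$. Fluid arrives at rate $\lambda>0$ to a server pool of size one. The patience and service time distributions are $F$ and $G$, with tails $F^c=1-F$ and $G^c=1-G$.

The state at time $t$ is a pair of finite measures. The measure $\fmm{Z}(t)$ on $(0,\infty)$ records the remaining service times of the fluid in service. The measure $\fmm{R}(t)$ on $\R$ records the remaining patience times in the \emph{virtual buffer}. This buffer keeps all fluid until its turn for service comes, including fluid whose patience has run out. Set
\[
  \fm{R}(t)=\fmm{R}(t)(\R),\qquad
  \fm{Q}(t)=\fmm{R}(t)(C_0),\qquad
  \fm{Z}(t)=\fmm{Z}(t)(C_0),\qquad
  \fm{X}(t)=\fm{Q}(t)+\fm{Z}(t).
\]
Then $w(t)=\fm{R}(t)/\lambda$ is the time that the oldest fluid in the buffer has waited. The output of the buffer is $\fm{B}(t)=\lambda t-\fm{R}(t)$, and the amount of fluid that has entered service by time $t$ is
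\begin{equation}\label{eq:A}
  \fm{A}(t)=\int_0^t F^c(w(s))\,d\fm{B}(s).
\end{equation}
The \emph{fluid model} of \citet{Zhang2013} consists of the dynamic equations
\begin{align}
  \label{eq:R}
  \fmm{R}(t)(C_x)&=\lambda\int_0^{w(t)}F^c(x+s)\,ds, && x\in\R,\\
  \label{eq:Z}
  \fmm{Z}(t)(C_x)&=\fmm{Z}(0)(C_{x+t})+\int_0^t G^c(x+t-s)\,d\fm{A}(s), && x\in\R_+,
\end{align}
and the non-idling constraints
\begin{equation}\label{eq:nonidling}
  \fm{Q}(t)=(\fm{X}(t)-1)^+,\qquad \fm{Z}(t)=\min(\fm{X}(t),1).
\end{equation}
An initial condition is \emph{valid} if these equations hold at $t=0$.

Integrals against $d\fm{A}$ and $d\fm{B}$ are Lebesgue--Stieltjes integrals over $(0,t]$, so it is part of being a solution that $\fm{B}$ is right-continuous and locally of bounded variation. An atom of $\fmm{Z}(0)$ can make $w$ jump. At a jump, $F^c(w(s))$ in \eqref{eq:A} stands for the average of $F^c$ over the interval that $w$ jumps across. This is the reading that conserves fluid, and it is implicit in equation (4.7) of \citet{LongZhang2013}.

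\begin{assumption}\label{assump}
The distribution function $G$ is continuous and has finite mean $1/\mu$. The distribution function $F$ is Lipschitz continuous.
\end{assumption}

In particular $F(0)=G(0)=0$. Under Assumption~\ref{assump}, each valid initial condition determines a unique solution \citep[Theorem~3.1]{Zhang2013}. Our proof applies to any solution and does not rely on this fact.

\section{Convergence to Equilibrium States}
\label{sec:result}

Let $\rho=\lambda/\mu$. The equilibrium states, that is, the solutions that are constant in time, are the pairs $(\fmm{R}_\omega,\fmm{Z}_\infty)$ with $\omega\in\Omega$, where
\begin{align}
  \label{eq:eqR}
  \fmm{R}_\omega(C_x)&=\lambda\int_0^\omega F^c(x+s)\,ds, && x\in\R,\\
  \label{eq:eqZ}
  \fmm{Z}_\infty(C_x)&=\min(\rho,1)\,\mu\int_x^\infty G^c(s)\,ds, && x\in\R_+,
\end{align}
and
\begin{equation}\label{eq:Omega}
  \Omega=
  \begin{cases}
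    \{0\}, & \rho<1,\\
    \{\omega\ge0:\ \lambda F^c(\omega)=\mu\}, & \rho\ge1.
  \end{cases}
\end{equation}
See \citet[Theorem~3.2]{Zhang2013}; for $\rho<1$, the constraints \eqref{eq:nonidling} exclude $\omega>0$. The set $\Omega$ is a nonempty compact interval $[\omega_-,\omega_+]$. It is a single point unless $\rho\geq1$ and $F$ is flat at the level $1-1/\rho$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assump} hold, and let the initial condition be valid and satisfy
\begin{equation}\label{eq:initial}
  \lim_{x\to\infty}\fmm{Z}(0)(C_x)=0.
\end{equation}
Then, as $t\to\infty$,
\[
  \fmm{Z}(t)\to\fmm{Z}_\infty\ \text{ weakly},
  \qquad
  \min_{\omega\in\Omega}\|\fmm{R}(t)-\fmm{R}_\omega\|\to0,
\]
where $\|\cdot\|$ is the total variation norm. In particular, if the equilibrium state is unique, then $(\fmm{R}(t),\fmm{Z}(t))$ converges to it.
\end{theorem}

The hypotheses are those of Theorem~1 in \citet{LongZhang2013}. Neither the mean patience time nor the initial workload has to be finite, and $G$ need not have a density.

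When there are several equilibria, their statement does not say which one is the limit. If it is read as convergence to the set of equilibria, it is Theorem~\ref{thm:main}. If it is read as convergence to a single member of that set, it is false in general. Appendix~\ref{sec:multiple} gives a counterexample, and shows that this stronger reading is true when $G$ has a finite second moment.

\section{Preliminary Analysis}
\label{sec:prelim}

All measures in time live on $(0,\infty)$ and have finite variation on bounded sets. For such a signed measure $\nu$, let $|\nu|$ be its variation measure, and let $G*\nu$ be its convolution with the service time law, so that $(G*\nu)((0,t])=\int_0^tG(t-s)\,\nu(ds)$. Since $G\le1$,
\begin{equation}\label{eq:contraction}
  |G*\nu|((0,t])\le|\nu|((0,t]).
\end{equation}

Put $q(v)=\lambda\int_0^vF^c(s)\,ds$. By \eqref{eq:R}, $\fm{Q}(t)=q(w(t))$. In particular, $\fm{Q}(t)=0$ only if $w(t)=0$. The chain rule gives $d\fm{Q}=F^c(w)\,d\fm{R}$, so \eqref{eq:A} becomes the balance equation of the queue,
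\begin{equation}\label{eq:balanceQ}
  d\fm{Q}=\lambda F^c(w(t))\,dt-d\fm{A}.
\end{equation}
Write $\zeta=\fmm{Z}(0)$. By \eqref{eq:initial}, this is a measure on $(0,\infty)$ of mass $\fm{Z}(0)\le1$. Taking $x=0$ in \eqref{eq:Z} gives the balance equation of the server pool,
\begin{equation}\label{eq:balanceZ}
  d\fm{Z}=d\fm{A}-G*d\fm{A}-\zeta.
\end{equation}
Now let $\nu$ be the excess of arrivals over entries into service. By \eqref{eq:balanceQ},
\begin{equation}\label{eq:nu}
  \nu:=\lambda\,dt-d\fm{A}=d\fm{Q}+\lambda F(w(t))\,dt.
\end{equation}
Substituting $d\fm{A}=\lambda\,dt-\nu$ in \eqref{eq:balanceZ} and using $G*dt=G(t)\,dt$, we obtain
\begin{equation}\label{eq:key}
  d\fm{Z}+\nu=G*\nu+\lambda G^c(t)\,dt-\zeta.
\end{equation}

\paragraph{Intuition.}
The right-hand side of \eqref{eq:key} is the excess of arrivals over service completions. When some servers are idle, this excess changes $\fm{Z}$ and is used up. When there is a queue, it goes into $\nu$ and comes back one service time later, no larger than before. The only fresh supply is $\lambda G^c(t)\,dt-\zeta$, whose total variation is at most $\rho+1$. So $\fm{Z}$ can move by at most $\rho+1$ in total.

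\section{Proof of the Convergence}
\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section. The first proposition is the essential step.

\begin{proposition}\label{prop:variation}
The total variation of $\fm{Z}$ on $[0,\infty)$ is at most $1+\rho$.
\end{proposition}

\begin{proof}
We claim that the two terms on the left of \eqref{eq:key} do not cancel:
\begin{equation}\label{eq:nocancel}
  |d\fm{Z}+\nu|=|d\fm{Z}|+|\nu|.
\end{equation}
By \eqref{eq:nonidling}, $\fm{Z}$ and $\fm{Q}$ are non-decreasing functions of $\fm{X}$, so their increments over an interval never have opposite signs. Summing over partitions gives $|d\fm{Z}+d\fm{Q}|=|d\fm{Z}|+|d\fm{Q}|$. Let $O$ be the interior of $\{t>0:\fm{Q}(t)>0\}$. On $O$ we have $\fm{Z}=1$, so $d\fm{Z}=0$ and \eqref{eq:nocancel} is trivial. By right-continuity, a point outside $O$ at which $\fm{Q}>0$ is the left endpoint of one of the countably many components of $O$. Hence $F(w(t))=F(0)=0$ for almost every $t\notin O$. By \eqref{eq:nu}, $\nu=d\fm{Q}$ outside $O$, and \eqref{eq:nocancel} holds there too.

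Now take the variation of both sides of \eqref{eq:key} on $(0,t]$. By \eqref{eq:nocancel} and \eqref{eq:contraction},
\[
  |d\fm{Z}|((0,t])+|\nu|((0,t])\le|\nu|((0,t])+\rho+1.
\]
Cancel the finite term $|\nu|((0,t])$ and let $t\to\infty$.
\end{proof}

Consequently $\fm{Z}(t)$ has a limit $z\in[0,1]$, and $m=d\fm{Z}+\zeta$ is a finite signed measure of total mass $z$. Equation \eqref{eq:balanceZ} is the renewal equation $d\fm{A}=m+G*d\fm{A}$. The key renewal theorem (Lemma~\ref{lem:renewal} in Appendix~\ref{sec:aux}) therefore gives
\begin{equation}\label{eq:flow}
  \lim_{t\to\infty}\int_0^tf(t-s)\,d\fm{A}(s)=\mu z\int_0^\infty f(s)\,ds
\end{equation}
for every non-increasing integrable $f:\R_+\to\R_+$. It remains to identify $z$ and to locate $w(t)$.

\begin{proposition}\label{prop:queue}
We have $z=\min(\rho,1)$, and $\dist(w(t),\Omega)\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
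Let $D(t)=\int_0^te^{-(t-s)}\,d\fm{A}(s)$. By \eqref{eq:flow}, $D(t)\to\mu z$, and by Fubini's theorem, $\fm{A}(t)=D(t)+\int_0^tD(s)\,ds$. So \eqref{eq:balanceQ} shows that $Y=\fm{Q}+D-\mu z$ is locally absolutely continuous, with
\begin{equation}\label{eq:ode}
  Y'(t)=\lambda F^c(w(t))-D(t)\quad\text{a.e.},
  \qquad Y(t)-\fm{Q}(t)\to0.
\end{equation}

\paragraph{The case $z<1$.}
Here $\fm{Q}(t)=w(t)=0$ for all large $t$. Thus $Y(t)\to0$ while $Y'(t)\to\lambda-\mu z$. This forces $z=\rho$, so $\rho<1$ and $\Omega=\{0\}$, as required.

\paragraph{The case $z=1$.}
Here $\rho\ge1$, since otherwise \eqref{eq:ode} would give $\fm{Q}(t)\to-\infty$. Fix $c>q(\omega_+)$ and choose $v>\omega_+$ with $q(v)<c$. Then $\delta=\mu-\lambda F^c(v)$ is positive. For large $t$,
\[
  Y(t)>c
  \quad\Longrightarrow\quad \fm{Q}(t)>q(v)
  \quad\Longrightarrow\quad w(t)>v
  \quad\Longrightarrow\quad Y'(t)\le-\delta/2.
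\]
So $Y$ eventually enters $(-\infty,c]$ and stays there, which proves $\limsup_{t}\fm{Q}(t)\le q(\omega_+)$. If $\omega_->0$, the same argument with all inequalities reversed, using $c<q(v)$ and $0\le v<\omega_-$, proves $\liminf_t\fm{Q}(t)\ge q(\omega_-)$. If $\omega_-=0$, this bound is trivial. Finally, $F^c(\omega_+)=1/\rho>0$, so the non-decreasing function $q$ is strictly increasing on $[0,\omega_++\eta]$ for some $\eta>0$. The two bounds on $\fm{Q}=q(w)$ therefore give $\dist(w(t),\Omega)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:flow} with $f=G^c(x+\cdot)$ and $z=\min(\rho,1)$. By \eqref{eq:Z} and \eqref{eq:initial}, $\fmm{Z}(t)(C_x)\to\fmm{Z}_\infty(C_x)$ for every $x\ge0$. This includes convergence of the total masses, so $\fmm{Z}(t)\to\fmm{Z}_\infty$ weakly. By \eqref{eq:R} and \eqref{eq:eqR}, $\fmm{R}(t)-\fmm{R}_\omega$ is a measure of one sign with total variation $\lambda|w(t)-\omega|$. Proposition~\ref{prop:queue} completes the proof.
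\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The non-idling constraints prevent cancellation in \eqref{eq:key}. This bounds the variation of the amount of fluid in service, and convergence then follows from linear renewal theory and a scalar equation. The proof uses the continuity of $F$ but not its Lipschitz property. It uses the continuity of $G$ only to know that $G(0)=0$ and that $G$ is nonlattice. Some condition of the latter kind is needed, since deterministic service times can produce periodic behavior \citep{LiuWhitt2011}. The proof gives no rate of convergence.

\appendix

\section{An Auxiliary Lemma}
\label{sec:aux}

\paragraph{The key renewal theorem.}
Let $U=\sum_{n\ge0}G^{n*}$ be the renewal function, which is finite. Since $G$ is nonlattice with mean $1/\mu$, the key renewal theorem \citep[Section~XI.1]{Feller1971} states that
\begin{equation}\label{eq:krt}
  \varphi(t):=\int_{[0,t]}f(t-s)\,dU(s)\to\mu\int_0^\infty f(s)\,ds
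  \qquad(t\to\infty)
\end{equation}
for every directly Riemann integrable $f$. This class contains every non-increasing integrable $f:\R_+\to\R_+$.

\begin{lemma}\label{lem:renewal}
Let $m$ be a finite signed measure on $(0,\infty)$, and let $\alpha$ have finite variation on bounded sets and satisfy $\alpha=m+G*\alpha$. Then $\alpha=U*m$, and for every non-increasing integrable $f:\R_+\to\R_+$,
\[
  \lim_{t\to\infty}\int_0^tf(t-s)\,\alpha(ds)=\mu\,m((0,\infty))\int_0^\infty f(s)\,ds.
\]
\end{lemma}

\begin{proof}
Iterating the equation gives $\alpha=\sum_{k<n}G^{k*}*m+G^{n*}*\alpha$. The variation of the last term on $(0,t]$ is at most $G^{n*}(t)\,|\alpha|((0,t])$, which tends to $0$ as $n\to\infty$. Hence $\alpha=U*m$, and the integral in question equals $\int_0^t\varphi(t-s)\,m(ds)$. The function $\varphi$ is bounded, because it converges and $0\le\varphi\le f(0)U$. Now apply \eqref{eq:krt} and dominated convergence.
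\end{proof}

\section{Multiple Equilibria}
\label{sec:multiple}

\paragraph{A solution without a limit.}
Let $G^c(t)=(1+t)^{-2}$, so that $\mu=1$. Take any $\lambda\ge1$ and any Lipschitz distribution function $F$ equal to $1-1/\lambda$ on $[1,3]$. With $\varepsilon=1/20$, put
\[
  w(t)=2+\varepsilon\sin\log(1+t),
  \qquad
  h(t)=1-\int_0^tG^c(s)\bigl(1-w'(t-s)\bigr)\,ds.
\]
Then $h(0)=1$, and $h(t)\to0$ by dominated convergence. Moreover $w'(0)=\varepsilon$, $|w''|\le2\varepsilon G^c$ and
\[
  \int_0^tG^c(s)G^c(t-s)\,ds\le2G^c(t/2)\le8G^c(t).
\]
It follows that
\[
  h'(t)=-(1-\varepsilon)G^c(t)+\int_0^tG^c(s)w''(t-s)\,ds\le-(1-17\varepsilon)G^c(t)<0.
\]
So $\fmm{Z}(0)(C_x)=h(x)$ defines a probability measure without atoms that satisfies \eqref{eq:initial}. Define $\fm{A}$, $\fmm{R}$ and $\fmm{Z}$ from $w$ by \eqref{eq:A}--\eqref{eq:Z}. Since $\lambda F^c(w(t))=1$, we have $d\fm{A}=(1-w'(t))\,dt$, which is a positive measure. The definition of $h$ then gives $\fm{Z}(t)=1$ for all $t$, so \eqref{eq:nonidling} holds. We have constructed a solution that meets every hypothesis of Theorem~\ref{thm:main}. However, neither $\fm{R}(t)=\lambda w(t)$ nor $\fm{Q}(t)=q(w(t))$ converges.

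\paragraph{Service times with a finite second moment.}
The service time in this example has an infinite second moment, and this is unavoidable.

\begin{proposition}\label{prop:second}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $G$ has a finite second moment. Then $(\fmm{R}(t),\fmm{Z}(t))$ converges to $(\fmm{R}_\omega,\fmm{Z}_\infty)$ for some $\omega\in\Omega$.
\end{proposition}

\begin{proof}
We may assume $\rho\ge1$. By Theorem~\ref{thm:main} and the strict monotonicity of $q$ near $\Omega$, it suffices to show that $\fm{Q}(t)$ converges. For nonlattice $G$ with a finite second moment, $U(t)-\mu t$ has a finite limit \citep[Section~XI.3]{Feller1971}. Since $d\fm{A}=U*m$,
\[
  \fm{A}(t)=\mu\int_0^tm((0,s])\,ds+E(t),
  \qquad
  E(t)=\int_0^t\bigl(U(t-s)-\mu(t-s)\bigr)\,m(ds),
\]
and $E(t)$ has a finite limit $E(\infty)$ by dominated convergence. Note that $m((0,s])=\fm{Z}(s)-\zeta(C_s)\le1$. By \eqref{eq:balanceQ}, the function $V=\fm{Q}+E-E(\infty)$ is locally absolutely continuous, with
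\[
  V'(t)\ge\lambda F^c(w(t))-\mu\quad\text{a.e.},
  \qquad V(t)-\fm{Q}(t)\to0.
\]
Fix $c<\limsup_t\fm{Q}(t)$, and recall that this upper limit is at most $q(\omega_+)$. For large $t$, the inequality $V(t)<c$ implies $w(t)<\omega_+$, and hence $V'(t)\ge0$. So $V$, which exceeds $c$ at arbitrarily large times, eventually stays at or above $c$. Thus $\liminf_t\fm{Q}(t)\ge c$, and $\fm{Q}(t)$ converges.
\end{proof}

\end{document}
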